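# Constant Contraction Metrics Suffice for Robust Control of Group-Affine Systems Exactly on Amenable Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the connected Lie groups on which a robust control contraction metric (RCCM) for a group-affine system can benefit from depending on the state. We consider compact input and disturbance ranges, constant output weights that penalize every input, and uniformly bounded metrics valid on the whole group. If the group is amenable, as the rigid-body motion groups are, every such RCCM can be replaced by a constant one with the same rate, $\mathcal L_\infty$ gain bound and metric bounds. Every other connected Lie group carries a left-invariant system that has an RCCM but no constant one, at any rate or gain. For left-invariant systems, the metric needs to depend only on a point of a compact flag manifold, up to an arbitrarily small loss. No proper homogeneous quotient of that manifold suffices for all such systems. As a case study, the search over all global RCCMs of a rate-controlled quadrotor is reduced without loss to finitely many matrix inequalities.

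## I. INTRODUCTION

Contraction theory derives the convergence of trajectories from a differential inequality for a Riemannian metric [1]. Control contraction metrics turn this into a convex design condition [2], and robust control contraction metrics (RCCMs) add a tube whose radius is proportional to the disturbance [3]. The unknown is a matrix function of the state, so the problem is infinite-dimensional. It is often handled by training a neural network [4] and verifying the result on a bounded region [5].

Wu, Yi and Manchester [6] formulated the contraction conditions on Lie groups. Lo, Qian and Liu [7] added disturbances and trained a neural RCCM for a quadrotor. A separate line of work exploits group-affine dynamics [8], whose error equations do not involve the state, to build tubes from constant Lyapunov matrices [9]. Constant matrices are easy to compute and hold on the entire group. To our knowledge, it was not known how much they give up against an arbitrary state-dependent metric. We show that the answer is governed by amenability.

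Averaging a convex problem over an amenable group is the Hunt–Stein argument of statistics [10]. Related reductions are known for semidefinite programs [11] and spatially invariant linear systems [12]. Our positive results adapt this idea to constraints involving derivatives of the unknown, for which no bound is assumed, and to drifts that are not invariant. The converse requires a new construction. It was suggested by the bounded flows with positive divergence that exist on nonamenable spaces [13], and it uses the boundary introduced by Furstenberg [14]. For uniformly bounded metrics on the whole group, compact input and disturbance ranges, and constant output weights that penalize every input, we prove the following.

1. Constant metrics lose nothing for all group-affine systems on a connected Lie group if and only if the group is amenable. Otherwise, for suitable systems, a state-dependent metric covers any prescribed multiple of a disturbance range on which all constant metrics fail.
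2. For left-invariant systems, invariance under a closed connected subgroup can always be imposed with arbitrarily small loss if and only if the subgroup is amenable. The search can always be moved to a compact flag manifold.
3. For the quadrotor of [7] with polytopic ranges, the best global RCCM at a given rate solves a finite semidefinite program. When the rate and disturbance ranges contain zero, a global RCCM exists exactly when the thrust interval excludes zero.

*Notations:* $G$ is a connected Lie group of dimension $q$. Its Lie algebra $\mathfrak g$ is identified with $\mathbb R^q$ by a fixed basis. Left and right translations of tangent vectors are written as products, so $x\mapsto x\xi$ is the left-invariant field generated by $\xi\in\mathfrak g$. We write $\langle A\rangle=A+A^\top$, and $\partial_F$ for the derivative along a vector field $F$. A function $W$ is $H$-invariant if $W(hx)=W(x)$ for all $h\in H$. The norm $\|\cdot\|$ is Euclidean or the induced matrix norm.

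## II. PROBLEM STATEMENT AND PRELIMINARIES

We study a smooth system
$$\dot x=F(x,u,w)=f(x)+B(x)u+B_w(x)w,\qquad x\in G. \tag{1}$$
The nominal input and disturbance range over nonempty compact sets $\mathcal U$ and $\mathcal D$. Writing $\delta x=xv$ gives the differential system
$$\dot v=A(x,u,w)v+E(x)\delta u+E_w(x)\delta w,\qquad \delta z=Cv+D\delta u. \tag{2}$$
Throughout, $C$ and $D$ are constant and $D$ has full column rank.

**Definition 1.** Let $\lambda,\alpha>0$. A *$(\lambda,\alpha)$-certificate on* $\Omega\subseteq G$ consists of a $C^1$ symmetric matrix function $W$ and a continuous matrix function $Y$ on $G$ that satisfy, on $\Omega\times\mathcal U\times\mathcal D$,
$$\overline m^{-1}I\preceq W\preceq \underline m^{-1}I, \tag{3}$$
$$-\partial_FW+\langle AW+EY\rangle+2\lambda W+\alpha^{-1}E_wE_w^\top\preceq0, \tag{4}$$
$$\begin{bmatrix}2\lambda W&(CW+DY)^\top\\ CW+DY&\alpha I\end{bmatrix}\succeq0, \tag{5}$$
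for some constants $0<\underline m\le\overline m$, called its *bounds*. It is *global* if $\Omega=G$.

The RCCM is $M=W^{-1}$, and the differential gain is $K=YW^{-1}$. Conditions (4) and (5) are the dual form of the inequalities in [7, Prop. 1], evaluated at $x=x^*$ and with the multiplier $\mu$ raised to $\alpha$. Thus any metric and controller that satisfy those inequalities give a certificate.

For $0<\varepsilon<\lambda$, put
$$\lambda_\varepsilon=\lambda-\varepsilon,\qquad \alpha_\varepsilon=\alpha\lambda/\lambda_\varepsilon .$$
By a Schur complement, (5) depends on $\lambda$ and $\alpha$ only through their product. Hence a pair that satisfies (3) and (5), and satisfies (4) with right side $2\varepsilon W$, is a $(\lambda_\varepsilon,\alpha_\varepsilon)$-certificate.

**Definition 2.** System (1) is *group-affine* [8] if
$$F(x,u,w)=F_0(x)+x\,\xi(u,w),\qquad \xi=\xi_0+Eu+E_ww,$$
where $\xi_0,E,E_w$ are constant and the flow $\varphi_t$ of $F_0$ is a one-parameter group of automorphisms of $G$. It is *left-invariant* if $F_0=0$.

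For such a system, $A=\Lambda-\operatorname{ad}_\xi$, where $e^{t\Lambda}$ is the differential of $\varphi_t$ at the identity. No coefficient in (2) depends on $x$. The question is whether $W$ and $Y$ need to.

### A. Preliminaries

A Lie group $H$ is *amenable* if every continuous action of $H$ on a nonempty compact space preserves a probability measure. We use the following standard facts.

**(F1)** Let $H$ be amenable, with left Haar measure $da$. For every compact $Q\subseteq H$ and $\delta>0$, there is a continuous, compactly supported $r\ge0$ with $\int r=1$ and
$$\int_H|r(h^{-1}a)-r(a)|\,da\le\delta\qquad(h\in Q).$$
This is Reiter's property. Compact groups, solvable groups, and extensions of amenable groups by amenable groups are amenable [15, App. G].

**(F2)** A connected Lie group is amenable exactly when its quotient by its solvable radical is compact [16, Ch. 3]. Otherwise its Levi subalgebra is noncompact and contains a copy of $\mathfrak{sl}(2,\mathbb R)$. Thus $SO(n)$ and $SE(n)$ are amenable, while $SL(n,\mathbb R)$ is not for $n\ge2$.

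**(F3)** Divide $G$ by its radical and then by the center of the quotient. Let $P\subseteq G$ be the preimage of a minimal parabolic subgroup of the resulting semisimple group [17, Chs. VI–VII]. A minimal parabolic subgroup is cocompact and is a compact extension of a solvable group. Therefore $P$ is closed and amenable, and
$$\mathcal B=P\backslash G$$
is a compact flag manifold, the Furstenberg boundary [14]. It is a point when $G$ is amenable.

Every closed subgroup strictly containing $P$ has a copy of $\mathfrak{sl}(2,\mathbb R)$ in its Lie algebra. Indeed, a minimal parabolic subgroup is the normalizer of its Lie algebra, so a larger closed subgroup has a larger parabolic subalgebra. That subalgebra contains opposite root vectors generating $\mathfrak{sl}(2,\mathbb R)$, which lifts by Levi's theorem.

**(F4)** Let $E,E_w$ be constant and let $W$ satisfy (3). Suppose that $\Pi=-\partial_FW+\langle AW\rangle$ is bounded, and that for some $c>0$,
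$$\eta^\top\Pi\eta\le-c\|\eta\|^2\quad\text{whenever } E^\top\eta=0 .$$
Then $W$ is part of a certificate, as in [2]. A Schur complement gives $\Pi-2kEE^\top\preceq-(c/2)I$ for large $k$. Take $Y=-kE^\top$, then $\lambda$ small, and then $\alpha$ large.

**(F5)** A polynomial of degree at most three that is nonnegative on $[-\bar w,\bar w]$ equals $(\bar w+w)\sigma_+(w)+(\bar w-w)\sigma_-(w)$, where $\sigma_\pm$ are sums of squares of affine polynomials. This is a case of the Markov–Lukács theorem [18, Thm. 1.21.1].

## III. CONSTANT AND STATE-DEPENDENT RCCMS ON LIE GROUPS

We first show which dependence on the state can be removed. We then construct systems for which no more can be removed, and finally turn to computation and implementation.

### A. RCCMs on amenable groups

In the next lemma, (3)–(5) are treated simply as matrix inequalities on a manifold. The matrix $A$ need not be the linearization of $F$.

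**Lemma 1.** *Let an amenable Lie group $H$ act smoothly and properly on a manifold $\mathcal X$. Suppose that the fields $F(\cdot,u,w)$ and the continuous matrix functions $A,E,E_w$ are $H$-invariant. Let $\Omega=H\Omega_0$ with $\Omega_0$ compact. If a $(\lambda,\alpha)$-certificate on $\Omega$ exists, then for every $\varepsilon\in(0,\lambda)$ there is an $H$-invariant $(\lambda_\varepsilon,\alpha_\varepsilon)$-certificate on $\Omega$ with the same bounds.*

*Proof.* For a continuous, compactly supported function $\Phi$ on $\mathcal X$, define
$$[\Phi](x)=\int_H\Phi(h^{-1}x)\,dh .$$
The integral is finite by properness and is $H$-invariant. If $\Phi$ is $C^1$, so is $[\Phi]$, and $\partial_F[\Phi]=[\partial_F\Phi]$.

Choose a smooth, compactly supported $\chi_0\ge0$ that is positive on $\Omega_0$. Then $[\chi_0]\ge2c_0$ on $\Omega$ for some $c_0>0$. Put $\chi=\chi_0\,\vartheta([\chi_0])$, where $\vartheta\ge0$ is smooth and $\vartheta(t)=1/t$ for $t\ge c_0$. Then $[\chi]=1$ near $\Omega$, so $[\partial_F\chi]=0$ on $\Omega$.

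The set $Q=\{h: h^{-1}\Omega_0\cap\operatorname{supp}\chi\ne\emptyset\}$ is compact. Let $c_1$ be the maximum of $[\,|\partial_F\chi|\,]$ on $\Omega_0\times\mathcal U\times\mathcal D$. Take $r$ from (F1) for $Q$ and a number $\delta$ to be chosen, and set
$$(W_r,Y_r)(x)=\int_H r(a)\,(W,Y)(a^{-1}x)\,da .$$
Every translate of $(W,Y)$ is a certificate on $\Omega$, and the conditions are convex. Hence $(W_r,Y_r)$ is a certificate with the same constants. A change of variables gives
$$\|W_r(h^{-1}x)-W_r(x)\|\le\delta/\underline m\qquad(x\in\Omega,\ h\in Q).$$

Now define the invariant functions $\bar W=[\chi W_r]$ and $\bar Y=[\chi Y_r]$. On $\Omega$ they are convex combinations of values of $(W_r,Y_r)$ along an orbit, so they satisfy (3) and (5). Moreover,
$$\partial_F\bar W=[\chi\,\partial_FW_r]+\Delta,\qquad \Delta=[(\partial_F\chi)W_r].$$
Since $[\partial_F\chi]=0$, for $x\in\Omega_0$ we have
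$$\Delta(x)=\int_Q(\partial_F\chi)(h^{-1}x)\big(W_r(h^{-1}x)-W_r(x)\big)\,dh .$$
Thus $\|\Delta\|\le c_1\delta/\underline m$ on $\Omega_0$, and by invariance on $\Omega$. Choose $\delta$ so that this is at most $2\varepsilon/\overline m$. Averaging (4) shows that its left side for $(\bar W,\bar Y)$ is at most $-\Delta\preceq2\varepsilon\bar W$. ∎

A group-affine system need not be invariant under $G$. It becomes invariant once time is adjoined to the group.

**Proposition 2.** *Let $G$ be amenable. If a group-affine system on $G$ has a global $(\lambda,\alpha)$-certificate, then it has a constant $(\lambda,\alpha)$-certificate with the same bounds.*

*Proof.* Give $\hat G=\mathbb R\times G$ the product
$$(s,a)(t,x)=(s+t,\varphi_t(a)x).$$
This group has the normal subgroup $G$ with quotient $\mathbb R$, so it is amenable. Its left-invariant field generated by $(1,\xi)$ is $(1,F_0(x)+x\xi)=(1,F)$.

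Regard $W$ and $Y$ as functions on $\hat G$ that do not depend on $t$. They satisfy (3)–(5) for the field $(1,F)$, with coefficients that are constant on $\hat G$. Lemma 1, applied with $H=\mathcal X=\hat G$ and $\Omega_0$ a point, gives constant $(\lambda_\varepsilon,\alpha_\varepsilon)$-certificates $(W_\varepsilon,Y_\varepsilon)$.

The matrices $W_\varepsilon$ are bounded by (3). The matrices $Y_\varepsilon$ are bounded by (5), because $D$ has full column rank. Any limit point as $\varepsilon\to0$ is the required certificate. ∎

*Remark:* The same lift applies to cascades $\dot x=F_0(x)+x\,\xi(y,u,w)$, $\dot y=\psi(y,u,w)$ with $y\in\mathbb R^k$, which are examples of the weakly invariant systems of [19]. Let $G$ be amenable and let $y$ range over a compact set. Lemma 1 then shows that a certificate valid for all $x$ may be taken to depend on $y$ alone, with arbitrarily small loss.

### B. RCCMs on arbitrary Lie groups

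Call a closed subgroup $H\subseteq G$ *lossless* if every left-invariant system with a global $(\lambda,\alpha)$-certificate has an $H$-invariant global $(\lambda_\varepsilon,\alpha_\varepsilon)$-certificate for each $\varepsilon\in(0,\lambda)$.

**Proposition 3.** *Every closed amenable subgroup of $G$ is lossless, and the bounds can be preserved. In particular, up to arbitrarily small loss, a global certificate for a left-invariant system can be chosen to depend only on $Px\in\mathcal B$.*

*Proof.* The subgroup $P$ acts properly on $G$ with compact quotient. Lemma 1 therefore gives a $P$-invariant global $(\lambda_\varepsilon,\alpha_\varepsilon)$-certificate. Write it as $(\hat W,\hat Y)(Px)$, where $\hat W$ and $\hat Y$ are functions on $\mathcal B$.

For each $\mathsf b\in\mathcal B$, the pair $x\mapsto(\hat W,\hat Y)(\mathsf bx)$ is a left translate of this certificate, so it is a certificate too. An amenable subgroup $H$ preserves a probability measure $\mu$ on $\mathcal B$. The pair
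$$x\mapsto\int_{\mathcal B}(\hat W,\hat Y)(\mathsf bx)\,d\mu(\mathsf b)$$
is $H$-invariant. Compactness of $\mathcal B$ permits differentiation under the integral, and convexity gives (3)–(5). ∎

For $G=SL(n,\mathbb R)$, write $x$ as an upper triangular matrix times a rotation. Proposition 3 says that the metric needs to depend only on the rotation, up to the signs of its rows.

### C. Systems that require a state-dependent RCCM

Consider the Lie algebra with basis $X_1,X_2,Z$ and brackets
$$[Z,X_1]=X_2,\qquad [Z,X_2]=-X_1,\qquad [X_1,X_2]=\kappa Z. \tag{6}$$
For $\kappa=1,0,-1$, this is $\mathfrak{so}(3)$, $\mathfrak{se}(2)$ and $\mathfrak{sl}(2,\mathbb R)$, respectively. The system
$$\dot x=x\big(X_1+wX_2+(\omega+u)Z\big) \tag{7}$$
describes a vehicle on a surface of curvature $\kappa$. It has unit forward speed, side slip $w$, nominal turn rate $\omega>0$ and steering input $u$.

Put
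$$s=\begin{bmatrix}1\\ w\end{bmatrix},\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},$$
and write $v=y_1X_1+y_2X_2+\theta Z$. At $u=0$, the unactuated rows of $\dot v=Av$ are
$$\dot y=-\omega Jy+\theta Js .$$
Let $N$ be the $(y,y)$ block of $W$, and let $c\in\mathbb R^2$ be its $(y,\theta)$ block. The $(y,y)$ block of $-\partial_FW+\langle AW\rangle$ is then $-\Psi$, where
$$\Psi=\partial_FN+\omega\langle JN\rangle-\langle Js\,c^\top\rangle. \tag{8}$$
Condition (4) requires $\Psi\succ0$. At a point where $\partial_FN=0$,
$$s^\top\Psi s=2\omega\big((N_{11}-N_{22})w+N_{12}(w^2-1)\big). \tag{9}$$
This expression cannot be positive at both $w=1$ and $w=-1$.

The next lemma overcomes this limit by letting $N$ depend on an angle $b$ that moves with velocity
$$\beta(b,w)=w\cos b-\sin b-\omega .$$

**Lemma 4.** *For every $\bar w>0$ and every sufficiently small $\omega>0$, there are smooth $2\pi$-periodic functions $\hat N(b)\succ0$ and $\hat c(b)$ such that*
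$$\hat\Psi:=\beta\hat N'+\omega\langle J\hat N\rangle-\langle Js\,\hat c^\top\rangle\succ0\qquad\text{for all } b \text{ and } |w|\le\bar w. \tag{10}$$

*Proof.* We first make $s^\top\hat\Psi s$ positive. Specifying a symmetric $\hat N$ is equivalent to specifying $\phi(b,w)=s^\top\hat N(b)s$, a polynomial of degree at most two in $w$. Since $Js=-ws+(1+w^2)(0,1)^\top$,
$$s^\top\hat\Psi s=\Phi_0+\omega\Phi_1,$$
where
$$\Phi_0=(w\cos b-\sin b)\phi_b,\qquad \Phi_1=-\phi_b+2w\phi-(1+w^2)\phi_w .$$

Define the pairs of arcs
$$I_0=\{b:|\sin b|\le\bar w|\cos b|\},\qquad I_1=\{b:|\sin b|\le(\bar w+1)|\cos b|\}.$$
Near $I_1$, put $t=\tan b$, $\sigma=\operatorname{sign}\cos b$ and $h(t)=\sigma e^{-2\sigma t}$, and define
$$\phi^0(b,w)=h(t)+h'(t)(w-t).$$
Extend the two coefficients of $\phi^0$ smoothly to the circle, leaving them unchanged near $I_1$. For $\phi=\phi^0$ and $b\in I_1$, direct differentiation gives
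$$\Phi_0=\frac{4e^{-2\sigma t}}{|\cos b|}(w-t)^2,\qquad \Phi_1\big|_{w=t}=2e^{-2\sigma t}(1+\sigma t+t^2)>0. \tag{11}$$

To handle the rest of the circle, take a smooth, even, periodic function $\eta\ge0$ whose zero set is $I_0$. The function $-\eta(b)\sin b$ is odd, so it has a periodic primitive $\psi$. Set
$$\phi=\phi^0+L\psi(b)(1+w^2).$$
The added term contributes
$$L\eta(b)(1+w^2)(\sin^2b-w\sin b\cos b)$$
to $\Phi_0$. For $|w|\le\bar w$, this is zero on $I_0$ and positive elsewhere. Its contribution to $\Phi_1$ is $-L\psi'(1+w^2)$, which vanishes on $I_0$.

Choose $L$ so large that $\Phi_0>0$ on the closure of the complement of $I_1$. Then $\Phi_0\ge0$ everywhere, and it vanishes only when $w=\tan b$. Such points have $b\in I_0$, so $\Phi_1>0$ there by (11). Hence $\Phi_0$ has a positive lower bound on the compact set where $\Phi_1\le0$. It follows that $\Phi_0+\omega\Phi_1>0$ for all small $\omega>0$. Fix such an $\omega$.

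It remains to choose $\hat c$. Fix $b$. The matrix $\Psi_0(w)=\beta\hat N'+\omega\langle J\hat N\rangle$ is affine in $w$. The polynomial $s^\top\Psi_0(w)s$ has degree at most three and is positive on $[-\bar w,\bar w]$. Subtract a small positive multiple of $1+w^2=s^\top s$ and apply (F5). This gives a symmetric affine matrix function $\Theta(w)$, positive definite on that interval, with
$$s^\top\Theta(w)s=s^\top\Psi_0(w)s .$$

The map $\Theta\mapsto s^\top\Theta(w)s$ sends the six-dimensional space of symmetric affine matrix functions onto the four-dimensional space of polynomials of degree at most three. Its kernel therefore has dimension two. The functions $\langle Js\,c^\top\rangle$, $c\in\mathbb R^2$, form a two-dimensional subspace of the kernel, so they exhaust it. Thus
$$\Psi_0-\langle Js\,c^\top\rangle=\Theta$$
for some $c$, which gives (10) at this $b$.

The same $c$ works for nearby $b$, and (10) is convex in $c$. A partition of unity therefore gives a smooth $\hat c$. Finally, adding a constant multiple of $I$ to $\hat N$ leaves (10) unchanged and makes $\hat N$ positive definite. ∎

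When $\kappa=-1$, the angle $b$ can be read as the bearing of a point at infinity of the hyperbolic plane. The state therefore already contains the variable that Lemma 4 needs. On a larger group, we use a probability distribution of such bearings.

**Proposition 5.** *Let $H\subseteq G$ be a closed subgroup whose Lie algebra contains $\mathfrak{sl}(2,\mathbb R)$, and let $\bar w\ge1$. There is a left-invariant system on $G$ with $q-2$ inputs, one disturbance, and an input box $\mathcal U$ with $0$ in its interior, such that:*

*(a) for $\mathcal D=[-\bar w,\bar w]$, it has a global certificate;*

*(b) already for $\mathcal D=[-1,1]$, it has no $H$-invariant global certificate, for any $\lambda,\alpha>0$.*

*Proof.* Let $\mathfrak h$ be the copy of $\mathfrak{sl}(2,\mathbb R)$, with a basis satisfying (6) for $\kappa=-1$. By complete reducibility, $\mathfrak g=\mathfrak h\oplus\mathfrak m$ with $[\mathfrak h,\mathfrak m]\subseteq\mathfrak m$. We use a basis adapted to this splitting, since a constant change of basis does not affect the existence of certificates. Consider
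$$\dot x=x(X_1+wX_2+\omega Z+Eu),\qquad \delta z=(v,\delta u),$$
where the columns of $E$ are $Z$ and a basis of $\mathfrak m$. Take $\omega$ from Lemma 4. At $u=0$ the $\mathfrak m$ component of $v$ does not enter $\dot y$, so (8) still holds.

If $W$ is $H$-invariant, it is constant on $H$. At the identity and $u=0$, we then have $\partial_FW=0$ for every $w$. Equation (9) proves (b).

For (a), first take $\mathcal U=\{0\}$, and let $\xi=X_1+wX_2+\omega Z$. Define
$$n(b)=Z-(\sin b)X_1+(\cos b)X_2,\qquad \varrho(x,b)=\|\operatorname{Ad}_xn(b)\|^{-1}.$$
With primes denoting derivatives in $b$, the brackets (6) give
$$[\xi,n]=\beta'n-\beta n'.$$
Also, $\partial_F\operatorname{Ad}_xn=\operatorname{Ad}_x[\xi,n]$, and $\|\operatorname{Ad}_x(\cdot)\|^{-1}$ is homogeneous of degree $-1$. Consequently,
$$\partial_F\varrho=-\beta'\varrho-\beta\varrho'=-(\beta\varrho)'. \tag{12}$$
In particular, $\partial_F\int_0^{2\pi}\varrho\,db=0$. The probability density $\rho=\varrho/\int_0^{2\pi}\varrho\,db$ therefore satisfies (12) as well.

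Choose a constant $d_0$ so large that
$$\hat W(b)=\operatorname{diag}\left(\begin{bmatrix}\hat N(b)&\hat c(b)\\ \hat c(b)^\top&d_0\end{bmatrix},\,I_{q-3}\right)\succ0$$
for all $b$, and put
$$W(x)=\int_0^{2\pi}\hat W(b)\rho(x,b)\,db .$$
This function is smooth and satisfies (3). Integration by parts in (12) gives
$$\partial_FW=\int_0^{2\pi}\beta\,\hat W'\rho\,db,$$
which is bounded. Hence the matrix (8) equals $\int\hat\Psi\rho\,db$, and it is uniformly positive definite by Lemma 4. Fact (F4) gives a global certificate for $\mathcal U=\{0\}$.

By Proposition 3, there is then a $P$-invariant global certificate. The left-invariant first derivatives of its $W$ are continuous functions on the compact space $\mathcal B$, so they are bounded. Allowing $u\ne0$ changes the left side of (4) by $O(\|u\|)$, uniformly on $G\times\mathcal D$. On a small box $\mathcal U$, this change is at most $2\varepsilon W$, with $\varepsilon$ smaller than the rate. This proves (a). ∎

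We can now state the main result.

**Theorem 6.** *For a connected Lie group $G$, with certificates as in Definition 1, the following are equivalent.*

*(i) $G$ is amenable.*

*(ii) Every group-affine system on $G$ with a global certificate has a constant certificate with the same $\lambda$, $\alpha$ and bounds.*

*(iii) Every left-invariant system on $G$ with a global certificate has a constant certificate for some $\lambda,\alpha>0$.*

*Moreover, a closed connected subgroup of $G$ is lossless if and only if it is amenable. The subgroup $P$ is lossless, and no closed subgroup strictly containing $P$ is lossless.*

*Proof.* Proposition 2 shows that (i) implies (ii), and (ii) clearly implies (iii). If $G$ is not amenable, then (F2) and Proposition 5 with $H=G$ contradict (iii).

Closed amenable subgroups, including $P$, are lossless by Proposition 3. By (F2) and (F3), Proposition 5 applies to every closed connected nonamenable subgroup and to every closed subgroup strictly containing $P$. None of these is lossless. ∎

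*Remark:* Vehicle (7) shows the distinction concretely, since (8) does not contain $\kappa$. For $\bar w<1$, take $N_{11}=N_{22}=2$ and $N_{12}=-1$. Then (9) is positive, and the last part of the proof of Lemma 4, together with (F4), gives a constant certificate for small $\mathcal U$ on all three surfaces. For $\bar w\ge1$, Proposition 2 and (9) rule out every global certificate on the sphere and the plane. On the hyperbolic plane, every finite $\bar w$ can be certified when $\omega$ and $\mathcal U$ are small enough.

### D. Offline computation of RCCMs

Suppose that $\mathcal U$ and $\mathcal D$ are polytopes. Since (4) is affine in $(u,w)$, it needs to be imposed only at their vertices. For a group-affine system on an amenable group and a fixed $\lambda$, minimizing $\alpha$ over all global certificates is therefore one finite semidefinite program. The term $\alpha^{-1}E_wE_w^\top$ is handled by a Schur complement. On other groups, we obtain a sequence of programs.

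**Corollary 7.** *Consider a left-invariant system with polytopic $\mathcal U$ and $\mathcal D$, and fix $\lambda',\alpha'>0$. There is a sequence of finite semidefinite programs whose solutions are all global $(\lambda',\alpha')$-certificates. If a global $(\lambda,\alpha)$-certificate exists with $\lambda>\lambda'$ and $\lambda\alpha<\lambda'\alpha'$, then all but finitely many of these programs are feasible.*

*Proof.* Embed $\mathcal B$ smoothly in a Euclidean space. In the $j$th program, let $W$ and $Y$ be polynomials on $\mathcal B$ of degree at most $j$, with coefficients in $[-j,j]$. The left sides of (4) and (5) are then Lipschitz, uniformly over these coefficients. Choose a finite grid so fine that their values at any point are within $1/(2j)$ of those at a nearest grid point. Impose (4) and (5) for $(\lambda',\alpha')$, with margin $1/j$, at all grid points and vertices.

Any solution satisfies both inequalities strictly on $\mathcal B$. In particular, $W\succ0$, and compactness gives (3).

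Conversely, apply Proposition 3 with $\lambda_\varepsilon>\lambda'$. It gives a pair on $\mathcal B$ that satisfies both inequalities strictly for $(\lambda',\alpha')$. Approximate $W$ in $C^1$ and $Y$ uniformly by polynomials. The resulting pair is feasible for all large $j$. ∎

Thus finitely many samples can certify a metric on a noncompact group, provided they are taken on $\mathcal B$.

### E. Online implementation of the feedback controller

For a nominal trajectory $(x^*,u^*,w^*)$, define
$$\zeta=\log\big((x^*)^{-1}x\big),\qquad u=u^*+K(x^*)\zeta. \tag{13}$$
Write $\tilde u=u-u^*$ and $\tilde w=w-w^*$. With a constant certificate, (13) needs only a group logarithm and a matrix product.

**Proposition 8.** *Let a group-affine system have a global $(\lambda,\alpha)$-certificate, and let $0<\varepsilon<\lambda$. There is $\delta>0$, common to all nominal trajectories with $(u^*,w^*)\in\mathcal U\times\mathcal D$, such that $\|\zeta(0)\|\le\delta$ and $\|\tilde w\|_{\mathcal L_\infty}\le\delta$ imply, under (13),*
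$$\|C\zeta(t)+D\tilde u(t)\|^2\le\alpha\alpha_\varepsilon\|\tilde w\|_{\mathcal L_\infty}^2+2\lambda\alpha\overline m\,e^{-2\lambda_\varepsilon t}\|\zeta(0)\|^2 .$$

*Proof.* With $\xi^*=\xi(u^*,w^*)$, the error $\eta=(x^*)^{-1}x$ satisfies
$$\dot\eta=F_0(\eta)+\eta\xi^*-\xi^*\eta+\eta(E\tilde u+E_w\tilde w).$$
The gain $K$ is bounded by (3) and (5). Therefore, uniformly over the nominal trajectories,
$$\dot\zeta=(A(u^*,w^*)+EK)\zeta+E_w\tilde w+O\big(\|\zeta\|(\|\zeta\|+\|\tilde w\|)\big).$$
Let $V=\zeta^\top M(x^*)\zeta$. Multiply (4) by $M$ on both sides and complete the square in $\tilde w$. While $\zeta$ and $\tilde w$ are small, this gives
$$\dot V\le-2\lambda_\varepsilon V+\alpha\|\tilde w\|^2 .$$
Hence $V(t)\le e^{-2\lambda_\varepsilon t}V(0)+\alpha\|\tilde w\|_{\mathcal L_\infty}^2/(2\lambda_\varepsilon)$. For small $\delta$, this bound keeps $\zeta$ in the region where it was derived. Finally, (5) gives $\|C\zeta+D\tilde u\|^2\le2\lambda\alpha V$. ∎

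## IV. CASE STUDY: THE RATE-CONTROLLED QUADROTOR

The model in [7] is
$$\dot p_I=v_I,\qquad \dot v_I=g_I+\tau Re_3+d,\qquad \dot R=R\nu^\wedge,\qquad \nu=\omega_B+\omega_d .$$
Here $g_I$ is gravity and $\nu^\wedge a=\nu\times a$. The input $u=(\tau,\omega_B)$ consists of the mass-normalized thrust and the body rates. The disturbance is $w=(d,\omega_d)$, and the output is $z=(p_I,\operatorname{diag}(0.1,0.5,0.5,0.5)u)$.

In place of the direct product used in [7], give the state space the group law
$$(p,v,R)(p',v',R')=(p+Rp',\,v+Rv',\,RR').$$
This group, $SE_2(3)$, is a compact extension of $\mathbb R^6$ and is amenable. Its left-invariant coordinates are
$$(a_1,a_2,\theta)=(R^\top\delta p_I,\,R^\top\delta v_I,\,\theta),\qquad \delta R=R\theta^\wedge .$$
They differ from those of [7] by the orthogonal matrix $T=\operatorname{diag}(R,R,I)$, which preserves the bounds (3). In these coordinates,
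$$A=\begin{bmatrix}-\nu^\wedge&I&0\\0&-\nu^\wedge&-\tau e_3^\wedge\\0&0&-\nu^\wedge\end{bmatrix},\quad E=\begin{bmatrix}0&0\\e_3&0\\0&I\end{bmatrix},\quad E_wE_w^\top=\operatorname{diag}(0,I,I). \tag{14}$$
Since $\|\delta p_I\|=\|a_1\|$, the output norm is represented by constant matrices $C$ and $D$.

**Proposition 9.** *Let $\tau$ range over a compact interval, and let $\omega_B$, $\omega_d$ and $d$ range over polytopes containing zero.*

*(a) A global $(\lambda,\alpha)$-certificate exists if and only if constant matrices $W\in\mathbb R^{9\times9}$ and $Y\in\mathbb R^{4\times9}$ satisfy (3)–(5), with the same bounds, at the vertices of these ranges. In the coordinates of [7], the metric is then $TW^{-1}T^\top$.*

*(b) A global certificate exists for some $\lambda,\alpha>0$ if and only if the thrust interval excludes zero.*

*(c) Suppose that a $(\lambda,\alpha)$-certificate is valid only on $\prod_{i=1}^6[-L_i,L_i]\times SO(3)$. Let $s_i$ bound the rate of change of the $i$th coordinate of $(p_I,v_I)$ there when $d=0$, and put*
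$$\ell=2+2\ln(\overline m/\underline m),\qquad \varepsilon=\ell\sum_{i=1}^6 s_i/L_i .$$
*If $\varepsilon<\lambda$, then a constant global $(\lambda_\varepsilon,\alpha_\varepsilon)$-certificate exists with the same bounds.*

*Proof.* (a) At $d=0$, the vector field is $F_0(x)+x\xi$, where
$$F_0=(v_I,\,g_I-Rg_I,\,0),\qquad \xi=(0,\,g_I+\tau e_3,\,\nu).$$
The flow of $F_0$ is
$$\varphi_t(p,v,R)=\big(p+tv+\tfrac12t^2(g_I-Rg_I),\ v+t(g_I-Rg_I),\ R\big),$$
which consists of automorphisms. Condition (4) involves $E_w$ only through $E_wE_w^\top$. Thus, at $d=0$, the conditions are those of the group-affine system whose force disturbance is expressed in body axes. Proposition 2 gives a constant certificate. It is valid for every $d$, because (14) does not contain $d$. The converse holds because (4) is affine in $(u,w)$.

(b) At $\tau=0$ and $\nu=0$, the vector $\eta$ that selects the first component of $a_2$ satisfies $\eta^\top A=0$ and $\eta^\top E=0$. For constant $W$, (4) would give $2\lambda\eta^\top W\eta\le0$. By (a), no global certificate exists.

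If the interval excludes zero, choose $k$ with $k\tau\ge2$ throughout it. For $v=(a_1,a_2,\theta)$, put $a=a_1+a_2$ and define $M\succ0$ by
$$v^\top Mv=\|a_1\|^2+\|a\|^2+\|\theta+k\,e_3\times a\|^2 .$$
The condition $E^\top Mv=0$ means that $\theta=-k\,e_3\times a$ and $e_3^\top a=0$. For such $v$,
$$v^\top MAv=-\|a_1\|^2-(k\tau-1)\|a\|^2\le-v^\top Mv .$$
Fact (F4) now applies to $W=M^{-1}$.

(c) On the box, put
$$r_i(t)=e^{-\ell|t|/L_i}-e^{-\ell},\qquad r=\prod_{i=1}^6r_i .$$
Let $(\bar W,\bar Y)$ be the average of $(W,Y)$ with weight $r$, using Lebesgue measure on the box and Haar measure on $SO(3)$. It satisfies (3) and (5). For fixed inputs and $d=0$, the field $F$ is divergence-free. Since $r$ vanishes on the boundary,
$$\int r\,\partial_FW=-\int(\partial_Fr)W .$$

We have
$$|r_i'|=\frac{\ell}{L_i}(r_i+e^{-\ell}),\qquad \int_{-L_i}^{L_i} r_i=2L_ie^{-\ell}\,\frac{e^\ell-1-\ell}{\ell}.$$
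With $\gamma=\overline m/\underline m\ge1$, we have $\ell\le2\gamma$, and hence $\gamma\ell+1+\ell\le5\gamma^2\le e^\ell$. Together with (3), this gives
$$\int e^{-\ell}\prod_{j\ne i}r_j\,W\preceq\int rW .$$
Therefore $\int r\,\partial_FW\preceq2\varepsilon\int rW$. Averaging (4) shows that $(\bar W,\bar Y)$ satisfies it with right side $2\varepsilon\bar W$. As in (a), the constant pair is valid for every state and every $d$. ∎

With position ranges of size $L^2$ and velocity ranges of size $L$, the loss in (c) is $O(\ell/L)$. On a small region, or with restricted tilt as in the training set of [7], a state-dependent metric may exploit the state constraints. Proposition 9 makes no claim about the gain reported there.

## V. CONCLUSION

For uniformly bounded global certificates, constant RCCMs lose nothing for all group-affine systems exactly when the Lie group is amenable. This replaces the global metric search for the rate-controlled quadrotor by a finite semidefinite program at each rate. On every nonamenable connected Lie group, state dependence can decide whether a certificate exists at all. For left-invariant systems, the dependence needed is captured by the Furstenberg boundary, up to arbitrarily small loss.

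These results compare Riemannian certificates. They do not assert that the best such certificate attains the best gain over all controllers, and the explicit feedback (13) is certified only for small tracking errors and disturbance deviations. Whether a nonamenable discrete subgroup can be lossless remains open.
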